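# Treating batch means as a random sample: sharp batch sizes for independence and normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of batch means rests on the idea that the batch means of a Markov chain behave like an independent normal sample. We determine when this is true in total variation, for the whole vector of batch means and a growing number of batches. For a reversible geometrically ergodic chain of length $n$, under moment and smoothness conditions, the batch means become independent at batch size $n^{1/3}$ and i.i.d. normal at batch size $n^{1/2}$. Their squares become independent at $n^{1/5}$ and i.i.d. chi-square at $n^{1/3}$. In each case we find the exact limiting distance, and the threshold is sharp unless an explicit constant vanishes. Both commonly recommended batch sizes thus lie exactly on a threshold. The distance from independence is a universal function of the standardized bias of the batch means estimator, and this gives a sharp bound on the power of any test of independence to reveal that bias.

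## 1 Introduction

Markov chain Monte Carlo (MCMC) approximates an integral $E_\pi f=\int_{\mathcal X}f\,d\Pi$ by the average $\bar f_n=n^{-1}\sum_{i=1}^nf(X_i)$ along a Markov chain with invariant distribution $\Pi$. Under standard conditions $\sqrt n(\bar f_n-E_\pi f)$ is asymptotically normal, with variance
$$\sigma_f^2=\operatorname{var}_\pi f(X_0)+2\sum_{k\ge1}\operatorname{cov}_\pi(f(X_0),f(X_k)).$$
This MCMC variance is unknown, so reporting a Monte Carlo error requires an estimate of it.

The method of batch means cuts the run into $a=a_n$ batches of length $b=b_n$, with $n=ab$. Write
$$Y_i=\frac{f(X_i)-E_\pi f}{\sigma_f},\qquad Z_k=\frac1{\sqrt b}\sum_{i=(k-1)b+1}^{kb}Y_i,\qquad k=1,\dots,a.$$
The $Z_k$ are the standardized batch means. The batch means estimator is
$$\hat\sigma^2_{\mathrm{BM},f}=\frac{\sigma_f^2}{a-1}\sum_{k=1}^a(Z_k-\bar Z)^2,$$
in which the unknown constants cancel. Its consistency is well understood [7, 11]. Two batch sizes are commonly recommended: $b=n^{1/2}$, supported by a cumulant analysis of the studentized mean [4], and $b\asymp n^{1/3}$, which minimizes the mean squared error [7, 17].

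Chakraborty, Bhattacharya and Khare [3] showed that $\sqrt a(\hat\sigma^2_{\mathrm{BM},f}-\sigma_f^2)$ converges to $\mathrm N(0,2\sigma_f^4)$ for reversible geometrically ergodic chains with eight moments, provided $\sqrt a/b\to0$. Central limit theorems under other hypotheses appear in [14, 16]. The limit is the one that an i.i.d. normal sample would give. This suggests a question: **are the batch means then indistinguishable from such a sample, and if not, how long must the batches be?**

The question has practical content, since classical procedures select $b$ by testing the batch means for independence [6]. The available theory does not answer it. Steiger and Wilson [18] prove weak convergence to independent normals when $a$ is fixed. Strong approximations [5, 14] allow $a$ to grow, but they control the size of a coupling error, which gives no bound in total variation. Results in stronger distances concern independent input. For i.i.d. summands, the relative entropy of one batch mean from the normal law is generically of order $1/b$ [1], which already points to the threshold $n^{1/2}$. An analogous problem for Lévy increments is studied in [2]. We know of no total variation result for a growing number of dependent batch means.

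This paper gives the answer, which is summarized below. Each entry is sufficient for the total variation distance to vanish. It is also necessary unless an explicit constant is zero.

| | independent | i.i.d. $\mathrm N(0,1)$, respectively $\chi^2_1$ |
|---|---|---|
| $Z_1,\dots,Z_a$ | $b\gg n^{1/3}$ | $b\gg n^{1/2}$ |
| $Z_1^2,\dots,Z_a^2$ | $b\gg n^{1/5}$ | $b\gg n^{1/3}$ |

There are two main consequences. The first is theoretical. The condition $\sqrt a/b\to0$, which enters [3] as a bound on the bias of one statistic, is exactly the condition for the batch means to be independent. It does not make them normal, but it does make their squares i.i.d. chi-square. The second is practical. At the batch size that minimizes mean squared error, the distance from independence tends to $0.197$, whatever the chain. No test of independence at level $5\%$ then has limiting power above $13\%$.

Section 2 states and proves the theorem. Section 3 evaluates the limits in two examples. The local expansions behind the proof are in the Appendix.

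## 2 A Total Variation Limit Theorem for Batch Means

Let $(X_i)_{i\ge0}$ be a stationary, reversible, geometrically ergodic chain on a standard Borel space, with Markov operator $K$. We write $\|\cdot\|_q$ for $L^q$ norms, $L_0^q(\pi)$ for the centered functions in $L^q(\pi)$, and $\langle u,v\rangle=\int uv\,d\Pi$, without complex conjugation. The norm $\lambda$ of $K$ on $L^2_0(\pi)$ is less than one [15]. Riesz–Thorin interpolation then gives, for each $1<q<\infty$, some $\rho_q<1$ with
$$\|K^ku\|_q\le2\rho_q^k\|u\|_q,\qquad u\in L_0^q(\pi).\tag{2.1}$$
In particular $(I-K)^{-1}$ is bounded on $L_0^q(\pi)$.

We use the following smoothness condition.

**(S)** For some $m\ge2$, with positive probability, the conditional law of $f(X_1)+\dots+f(X_m)$ given $(X_0,X_m)$ is not singular with respect to Lebesgue measure.

Under (S) the function $f$ is not constant, so $\sigma_f^2\ge\frac{1-\lambda}{1+\lambda}\operatorname{var}_\pi f>0$. Put $f_0=(f-E_\pi f)/\sigma_f$ and
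$$g_1=(I-K)^{-1}f_0,\qquad g_2=(I-K)^{-1}\big(f_0g_1-\tfrac12f_0^2-\tfrac12\big),\qquad\Gamma_{ij}=\langle g_i,Kg_j\rangle.$$
Then $\Gamma:=\Gamma_{11}=\sum_{k\ge1}k\operatorname{cov}(Y_0,Y_k)$. For $j=3,4$, let $\kappa_j$ be the limit of $b^{-1}$ times the $j$th cumulant of $Y_1+\dots+Y_b$. These limits are shown to exist in the Appendix. Define
$$\Omega^2=2\Gamma^2+\frac{\kappa_4^2}{24}+\frac{5\kappa_3^4}{36},\qquad\Theta^2=4\Gamma_{22}^2+\frac83\kappa_3^2\Gamma_{12}^2+\frac49\kappa_3^4\Gamma^2.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With $d(P,Q)=\sup_A|P(A)-Q(A)|$, and $\mathcal L$ denoting a law, set
$$\begin{aligned}
d_1&=d\big(\mathcal L(Z_1,\dots,Z_a),\ \mathcal L(Z_1)^{\otimes a}\big),&\Delta_1^2&=\Gamma^2a/b^2,\\
d_2&=d\big(\mathcal L(Z_1,\dots,Z_a),\ \mathrm N(0,1)^{\otimes a}\big),&\Delta_2^2&=\kappa_3^2a/(6b)+(\Gamma^2+\Omega^2)a/b^2,\\
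d_3&=d\big(\mathcal L(Z_1^2,\dots,Z_a^2),\ (\chi_1^2)^{\otimes a}\big),&\Delta_3^2&=\Omega^2a/b^2,\\
d_4&=d\big(\mathcal L(Z_1^2,\dots,Z_a^2),\ \mathcal L(Z_1^2)^{\otimes a}\big),&\Delta_4^2&=\Theta^2a/b^4,
\end{aligned}$$
where each $\Delta_j\ge0$.

**Theorem 2.1.** *Suppose the chain is stationary, reversible and geometrically ergodic, and that (S) holds. Fix $j\in\{1,2,3\}$ and assume $E_\pi|f|^r<\infty$ for some $r>6$. If $b\to\infty$ and $a=O(b^2)$, then*
$$d_j=2\Phi(\Delta_j/2)-1+o(1).\tag{2.2}$$
*The same holds for $j=4$ if $r>10$ and $a=O(b^4)$. In each case, if $\Delta_j$ is not identically zero, (2.2) holds with no restriction on $a$.*

Recall that $K$ is positive if $\langle u,Ku\rangle\ge0$ for all real $u$. If $K$ is positive and $Kf_0\ne0$, then $\Gamma\ge2\|Kf_0\|_2^2>0$, as in [3]. Let $z_\alpha$ be the upper $\alpha$ quantile of $\mathrm N(0,1)$.

**Corollary 2.1.** *Let the chain and $f$ be as in Theorem 2.1, with $r>6$ and $\Gamma>0$, and let $b\to\infty$.*

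*(i) The conditions $\sqrt a/b\to0$, $d_1\to0$ and $d_3\to0$ are equivalent.*

*(ii) Suppose $\sqrt a/b$ has a finite positive limit, and let*
$$\beta=\lim\frac{\sigma_f^2-E\hat\sigma^2_{\mathrm{BM},f}}{\sigma_f^2\sqrt{2/a}}$$
*be the downward bias measured in standard errors. Then $d_1\to2\Phi(\beta/\sqrt8)-1$. Any test based on the batch means that has asymptotic level $\alpha$ under $\mathcal L(Z_1)^{\otimes a}$ has limiting power at most $\Phi(\beta/\sqrt2-z_\alpha)$. The bound is attained by rejecting when $\sqrt a\,\hat\rho>z_\alpha$, where $\hat\rho$ is the lag-one sample autocorrelation of the batch means.*

**Remark 2.1 (Proof technique).** The state at the start of a batch changes the density of its mean by order $b^{-1/2}$. Conditioning on that state therefore proves independence only for $a=o(b)$. However, the state is not observed, and the earlier batch means shift its conditional expectations by only order $b^{-1/2}$. The two effects multiply to give $b^{-1}$. For the squares, each factor is $b^{-1}$.

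To make this precise we use Nagaev's perturbation method [13], extended to unbounded functions in [10], and conditional smoothing in the spirit of Götze and Hipp [8]. The last step is a version of the quadratic mean argument of Le Cam and Swensen [19].

**Remark 2.2 (Discussion of assumptions).** Condition (S) holds with $m=2$ if $f(X_0)$ has a Lebesgue density and $K(x,dy)\ge k(x,y)\Pi(dy)$ for a symmetric $k\ge0$ that is not almost everywhere zero. Indeed, under the component $k(x_0,x_1)k(x_1,x_2)$ of the law of $(X_0,X_1,X_2)$, the middle state has a conditional law dominated by $\Pi$. This covers chains with a transition density and Metropolis–Hastings chains with a proposal density.

Some such condition is needed even for independence. Let $\Pi$ be nonatomic on a compact set of reals that are linearly independent over $\mathbb Q$. Take $K=\frac12I+\frac12\Pi$ and $f(x)=x$. A batch sum then identifies the states visited. Adjacent batches share a state with probability $1/2$, and independent batches almost surely do not. Hence $d_1\ge1/2$ for every $b$ and every $a\ge2$.

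The exponent $6$ cannot be lowered for $d_3$. Take i.i.d. symmetric $Y_i$ with a density and with tails of index in $(4,6)$, and let $a=b^{2-c}$ with $c>0$ small. Lévy's inequality gives $aP(|Z_1|>b^c)\to\infty$, so $d_3\to1$ although $\Delta_3\to0$. We do not claim that the other moment conditions are optimal.

**Remark 2.3 (Stationarity).** After a burn-in whose length tends to infinity, the law of the retained path is within $o(1)$ of the stationary one in total variation. The theorem therefore applies to such runs, with the stationary reference laws.

**Remark 2.4 (Choice of $a_n$ and $b_n$).** For $a=b=\sqrt n$, both $d_1$ and $d_3$ tend to zero, while $d_2\to2\Phi(|\kappa_3|/\sqrt{24})-1$.

When $\Gamma\neq0$, the asymptotic relative mean squared error $4\Gamma^2/b^2+2b/n$ is minimized at $b=(4\Gamma^2n)^{1/3}$. There $\Delta_1=1/2$, so $d_1\to2\Phi(1/4)-1\approx0.197$. The best power at level $5\%$ is $\Phi(1/2-z_{0.05})\approx0.126$.

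Finally, $d_3\to0$ implies that $\sum Z_k^2$ is within $o(1)$ of $\chi_a^2$ in total variation. Since $a\bar Z^2=O_P(1)$, this contains the central limit theorem of [3] for chains satisfying (S).

Before proving the theorem we introduce modified batch means. Fix $j$. Let $\nu=2$ for $j\le3$ and $\nu=4$ for $j=4$. Until the proof of Theorem 2.1, assume
$$a=O(b^\nu),\qquad\Delta_j=O(1).\tag{2.3}$$
Put
$$M=b^{(\nu+1)/r},\qquad\epsilon=M/\sqrt b,\qquad T=5\sqrt{\log b}.$$
Since $r>2(\nu+1)$, $\epsilon$ is a negative power of $b$.

Let $Z_k'$ be defined like $Z_k$, with $f_0$ replaced by $f_0\mathbf 1\{|f_0|\le M\}$. Proposition A.2 attaches to each batch an event of exponentially small probability, outside which $Z_k'$ has a smooth conditional law. On that event, replace $Z'_k$ by an independent standard normal variable. Call the result $\tilde Z_k$. Then
$$aP(\tilde Z_1\ne Z_1)\le ab\,P(|Y_1|>M)+Cae^{-cb}\to0.\tag{2.4}$$
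So the modification changes each $d_j$ by $o(1)$.

In the *signed* cases $j=1,2$, set $W_k=\tilde Z_k$. In the *unsigned* cases $j=3,4$, let $W_k$ be $\tilde Z_k$ times an independent fair sign. The signed-at-random variables and the squares can be obtained from each other by coordinatewise Markov kernels. Hence in all four cases
$$d_j=d\big(\mathcal L(W_1,\dots,W_a),\ \bar p^{\,\otimes a}\big)+o(1).\tag{2.5}$$
Here $\bar p$ is the density of $W_1$ for $j=1,4$, and $\bar p=\phi$ for $j=2,3$.

Let $H_i$ be the monic Hermite polynomials, so that $\int H_i^2\phi=i!$, and put
$$\psi=-\Gamma H_2+\frac{\kappa_4}{24}H_4+\frac{\kappa_3^2}{72}H_6.$$
Define a number $\delta$ and an $L_0^2(\pi)$-valued polynomial $\ell$ by
$$\begin{aligned}
\delta&=b^{-1/2},&\ell(w)&=g_1H_1(w)&&\text{(signed cases)},\\
\delta&=b^{-1},&\ell(w)&=g_2H_2(w)+\tfrac{\kappa_3}{6}g_1H_4(w)&&\text{(unsigned cases)}.
\end{aligned}$$
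For $j=1,2,3,4$ respectively, let the *score* $s(w',w)$ be
$$\frac{\Gamma w'w}{b},\qquad\frac{\kappa_3H_3(w)}{6\sqrt b}+\frac{\psi(w)+\Gamma w'w}{b},\qquad\frac{\psi(w)}b,\qquad\frac{\langle\ell(w'),K\ell(w)\rangle}{b^2}.$$
Orthogonality of the Hermite polynomials gives
$$\iint s(w',w)^2\phi(w')\phi(w)\,dw'dw=\Delta_j^2/a.\tag{2.6}$$

Let $\mathcal F_k=\sigma(W_1,\dots,W_k)$, and let $p_k$ be the conditional density of $W_k$ given $\mathcal F_{k-1}$. All polynomials below have degree bounded independently of $b$. An error term $o(\cdot)$ in an identity between polynomials refers to the coefficients, measured in $L^2$ when they are functions or random variables.

The first lemma expands $p_k$. It relies on the propositions in the Appendix.

**Lemma 2.1.** *Under (2.3), uniformly in $k\ge2$,*
$$E\int\Big(\sqrt{\bar p(w)}-\sqrt{p_k(w)}+\tfrac12s(W_{k-1},w)\sqrt{p_k(w)}\Big)^2dw=o(1/a).$$

*Proof.* Let $p(w\mid x)$ be the density of $W_1$ given $X_0=x$. Proposition A.3 with $u=1$, together with (A.2) and (A.3), gives
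$$p(w\mid x)=\phi(w)\Big\{A(w)+\sum_iu_i(x)H_i(w)\Big\}+e(x,w),\qquad\big\|\sup_w|e(\cdot,w)|\big\|_2=O(b^{-25}).$$
Here
$$A=1+\frac{\kappa_3}{6\sqrt b}H_3+\frac\psi b+o(1/b),$$
with the $H_3$ term absent in the unsigned cases. The $u_i$ are centered, they are $O(\epsilon)$ in every $L^q$ with $q<\infty$, and $\sum_iu_iH_i=\delta K\ell+o(\delta)$.

By the Markov property, $p_k(w)=E[p(w\mid X_{(k-1)b})\mid\mathcal F_{k-1}]$. Therefore
$$p_k=\phi\Big\{A+\sum_iD_{ki}H_i\Big\}+e_k,\qquad D_{ki}=E[u_i(X_{(k-1)b})\mid\mathcal F_{k-1}],\tag{2.7}$$
where $\|\sup_w|e_k|\|_2=O(b^{-25})$ and $D_{1i}=0$. Proposition A.4, applied to each $u_i$, shows that for $k\ge2$,
$$\sum_iD_{ki}H_i(w)=\delta^2\langle\ell(W_{k-1}),K\ell(w)\rangle+o(\delta^2).\tag{2.8}$$
In the signed cases the leading term is $\Gamma W_{k-1}w/b$.

On $[-T,T]$ we have $\phi\ge cb^{-25/2}$. Since $\bar p$ is either $p_1$ or $\phi$, it follows in each of the four cases that
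$$\frac{p_k-\bar p}{\phi}=s(W_{k-1},\cdot)+R_k,\qquad E\int_{-T}^TR_k^2\,\phi=o(b^{-\nu}).$$

Let $E_k$ be the event that $\max_i|D_{ki}|\le\sqrt\epsilon$ and $\sup_w|e_k|\le b^{-16}$. Markov's inequality gives $P(E_k^c)=O(b^{-18})$. On $[-T,T]$ each $H_i$ is bounded by a power of $\log b$. Thus $p_k/\phi$ and $\bar p/\phi$ tend to one uniformly on $E_k\times[-T,T]$, and on that set
$$\sqrt{p_k}-\sqrt{\bar p}=\big(\tfrac12+o(1)\big)(s+R_k)\sqrt\phi.$$
The integrand in the lemma is therefore at most $\{R_k^2+o(1)s^2\}\phi$ there. The moments of $W_{k-1}$ are bounded by Proposition A.3. So this set contributes $o(b^{-\nu}+\Delta_j^2/a)=o(1/a)$.

Elsewhere, bound the integrand by $3(\bar p+p_k+s^2p_k)$. We have $P(|W_k|>T)=O(b^{-12})$, and the same bound holds for the normal law. By the Cauchy–Schwarz inequality, the remaining contribution is $O(b^{-6})=o(1/a)$. ∎

The second lemma turns this expansion into a limit for the likelihood ratio. Put $s_1=0$, and $s_k=s(W_{k-1},W_k)$ for $k\ge2$.

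**Lemma 2.2.** *Suppose (2.3) holds and $\Delta_j\to\Delta$. Then*
$$\log\prod_{k=1}^a\frac{\bar p(W_k)}{p_k(W_k)}\xrightarrow{d}\mathrm N(-\Delta^2/2,\Delta^2),\qquad\sum_{k=1}^a\big(s_k-E[s_k\mid\mathcal F_{k-1}]\big)\xrightarrow{d}\mathrm N(0,\Delta^2).$$

*Proof.* By Proposition A.3, $(W_1,W_2)$ converges to a pair of independent standard normals, with all moments. So (2.6) gives
$$\sum Es_k^2\to\Delta^2,\qquad\sum Es_k^4=O(\Delta_j^4/a)=O(1/b).$$
For $l\ge k+3$, the correlation of $s_k^2$ and $s_l^2$ is at most $\lambda^{(l-k-2)b}$ in absolute value. Hence $\sum s_k^2\to\Delta^2$ in $L^2$. The same holds for $\sum E[s_k^2\mid\mathcal F_{k-1}]$, because the difference of the two sums has second moment at most $\sum Es_k^4$.

Let
$$\xi_k=\sqrt{\bar p(W_k)/p_k(W_k)}-1,\qquad\omega_k=\int_{\{p_k=0\}}\bar p.$$
Lemma 2.1, and $\int|p_1-\phi|\to0$ for the first term, give
$$\sum E(\xi_k+s_k/2)^2+\sum E\omega_k\to0.\tag{2.9}$$
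Consequently $\sum\xi_k^2$ and $\sum E[\xi_k^2\mid\mathcal F_{k-1}]$ tend to $\Delta^2/4$ in $L^1$. The largest term of each sum tends to zero in $L^1$.

Since $E[(1+\xi_k)^2\mid\mathcal F_{k-1}]=1-\omega_k$, we have
$$\bar\xi_k:=E[\xi_k\mid\mathcal F_{k-1}]=-\tfrac12\big(E[\xi_k^2\mid\mathcal F_{k-1}]+\omega_k\big)\in[-1,0].$$
Thus $\sum\bar\xi_k\to-\Delta^2/8$ and $\sum\bar\xi_k^2\to0$ in probability.

We use the following form of the martingale central limit theorem [9, Theorem 3.2]. If a martingale difference array satisfies $E\max_k\zeta_k^2\to0$ and $\sum\zeta_k^2\to c$ in probability, for a constant $c$, then $\sum\zeta_k\xrightarrow{d}\mathrm N(0,c)$. It applies to $\zeta_k=\xi_k-\bar\xi_k$ with $c=\Delta^2/4$. The first assertion follows from
$$2\sum\log(1+\xi_k)=2\sum\zeta_k+2\sum\bar\xi_k-\sum\xi_k^2+o_P(1).$$
By (2.9), the sum in the second assertion equals $-2\sum\zeta_k+o_P(1)$. ∎

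*Proof of Theorem 2.1.* By passing to subsequences, assume $\Delta_j\to\Delta\in[0,\infty]$.

If $\Delta<\infty$, then (2.3) holds, either by hypothesis or because $\Delta_j$ is not identically zero. Let $\Lambda$ be the product in Lemma 2.2. The distance on the right of (2.5) equals $E(1-\Lambda)_+$. By Lemma 2.2 this converges to the corresponding quantity for $\mathrm N(0,1)$ and $\mathrm N(\Delta,1)$, which is $2\Phi(\Delta/2)-1$.

If $\Delta=\infty$, fix $D>0$ and keep only the first $a'\le a$ batches, where $a'$ is chosen so that the corresponding $\Delta_j$ tends to $D$. Discarding coordinates cannot increase total variation. Hence $\liminf d_j\ge2\Phi(D/2)-1$, and we let $D\to\infty$. ∎

*Proof of Corollary 2.1.* Part (i) follows from the theorem, since $\Omega^2\ge2\Gamma^2>0$.

For (ii), the identity $\operatorname{var}(Y_1+\dots+Y_b)=b-2\Gamma+o(1)$ gives $E\hat\sigma^2_{\mathrm{BM},f}/\sigma_f^2=1-2\Gamma/b+o(1/b)$. Hence $\Delta_1\to\Delta=\beta/\sqrt2$, which gives the limit of $d_1$.

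By (2.4) we may work with the $W_k$. For any test and any $c>0$, its power minus $c$ times its level is at most $E(1-c\Lambda)_+$. Pass to the limit by Lemma 2.2 and optimize over $c$. This gives the Neyman–Pearson bound $\Phi(\Delta-z_\alpha)$ for a normal shift.

To see that it is attained, integrate $w$ against (2.7) over $[-T,T]$, and use (2.8) and the tail bound for $W_k$. This yields
$$E[W_k\mid\mathcal F_{k-1}]=\Gamma W_{k-1}/b+o(1/b)\quad\text{in }L^2.$$
So $\sum E[s_k\mid\mathcal F_{k-1}]\to\Delta^2$ in probability, and Lemma 2.2 gives $a^{-1/2}\sum Z_{k-1}Z_k\xrightarrow{d}\mathrm N(\Delta,1)$. Under the product law this sum is a martingale, with limit $\mathrm N(0,1)$. Under both laws $a\bar Z^2=O_P(1)$ and $a^{-1}\sum Z_k^2\to1$ in probability. Thus $\sqrt a\,\hat\rho$ has the same two limits. ∎

## 3 Illustration

We evaluate the limits for the toy Gibbs sampler studied in [3], whose $x$-chain is
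$$X_{i+1}=X_i/2+\mathrm N(0,3/8),\qquad\Pi=\mathrm N(0,1/2).$$
The hypotheses of Theorem 2.1 hold for both functions below. Our numbers come from the formulas, and no new simulation is involved.

### 3.1 Toy example: the identity function

For $f(x)=x$, the autocovariances are $2^{-1-k}$ and $\sigma_f^2=3/2$. Thus $\Gamma=2/3$ and $\kappa_3=\kappa_4=0$. With $b=n^{1/3}$,
$$\Delta_1=\tfrac23,\qquad\Delta_2=\tfrac2{\sqrt3},\qquad\Delta_3=\beta=\tfrac{2\sqrt2}3.$$
So $(d_1,d_2,d_3)$ converges to approximately $(0.261,\,0.436,\,0.363)$.

By the shifted central limit theorem in [3], the nominal $95\%$ interval for $\sigma_f^2$ has limiting coverage $\Phi(1.96-\beta)-\Phi(-1.96-\beta)\approx0.844$. The simulation in [3] reports $0.834$ at $n=500{,}000$ for essentially this batch size. Corollary 2.1 shows that testing the batch means will usually fail to reveal the problem. The best test of independence at level $5\%$ rejects with limiting probability about $0.164$.

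### 3.2 Skewed example: the second moment

For $f(x)=x^2$, the autocovariances are $4^{-k}/2$, so $\sigma_f^2=5/6$ and $\Gamma=4/15$. By the cumulant formula for Gaussian quadratic forms, the third cumulant of $\sum X_i^2$ per iteration tends to
$$\sum_{i,l\in\mathbb Z}2^{-|i|-|l|-|i-l|}=1+6\sum_{k\ge1}k4^{-k}=\frac{11}3.$$
Hence $\kappa_3^2/6=484/125$.

With $a=b=\sqrt n$, the distances $d_1,d_3,d_4$ tend to zero, while the limit of $d_2$ is approximately $0.675$. The batch means are asymptotically independent and the chi-square approximation for their sum of squares is valid. They nevertheless stay far from an i.i.d. standard normal sample, however long the run.

## Appendix A: Proofs of Results used in Lemma 2.1

Throughout, $b$ is large. The constants $C,c>0$ and $\rho<1$ do not depend on $b$.

**Proposition A.1.** *There are a real polynomial $\Psi(v)$ and a polynomial $G(v)$ whose coefficients are real functions on $\mathcal X$, both with constant term $1$, with the following properties. For complex $|v|\le\log b$ and $u\in L^2(\pi)$,*
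$$\Big\|E[e^{vZ_1'}u(X_b)\mid X_0=\cdot\,]-e^{v^2/2}\Psi(v)\,KG(v)\,\langle G(v),u\rangle\Big\|_2\le C\big(b^{-26}|e^{v^2/2}|+\rho^b\big)\|u\|_2.\tag{A.1}$$
*Moreover,*
$$\Psi(v)=1+\frac{\kappa_3v^3}{6\sqrt b}+\frac1b\Big(-\Gamma v^2+\frac{\kappa_4}{24}v^4+\frac{\kappa_3^2}{72}v^6\Big)+o(1/b),\tag{A.2}$$
$$G(v)=1+\frac{g_1v}{\sqrt b}+\frac{g_2v^2}b+o(1/b).\tag{A.3}$$
*The nonconstant coefficients of $G$ are centered and are $O(\epsilon)$ in every $L^q$ with $q<\infty$.*

*Proof.* *Perturbation.* For bounded real $h$, let $K_tu=K(e^{th}u)$. On $L^2(\pi)$, the operator $K$ has the simple eigenvalue $1$ and the rest of its spectrum lies in $[-\lambda,\lambda]$. Also $\|K_t-K\|\le e^{|t|\|h\|_\infty}-1$.

Analytic perturbation of a simple isolated eigenvalue [12, Chapter VII] gives the following on the disc $|t|\le c/\|h\|_\infty$, with constants depending only on $\lambda$. The transpose $e^{th}K$ of $K_t$ has an analytic eigenvalue $\mu(t)$ and an analytic eigenfunction $g(t)$, with
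$$E_\pi g(t)=1,\qquad|\mu(t)-1|\le\tfrac12,\qquad\|g(t)-1\|_2\le\tfrac12.$$
Then $Kg(t)$ is the corresponding eigenfunction of $K_t$, and
$$\Big\|K_t^bu-\frac{\mu(t)^b}{\langle g(t),Kg(t)\rangle}\,Kg(t)\,\langle g(t),u\rangle\Big\|_2\le C\rho^b\|u\|_2.\tag{A.4}$$

*Taylor coefficients.* Write $g(t)=\sum_kg_k[h]t^k$ and $\mu(t)=\sum_k\mu_kt^k$, with $g_0[h]=\mu_0=1$. Comparing coefficients in $e^{th}Kg(t)=\mu(t)g(t)$ gives
$$\mu_k=\sum_{i=1}^k\frac{\langle h^i,Kg_{k-i}[h]\rangle}{i!},\qquad(I-K)g_k[h]=\sum_{i=1}^k\Big(\frac{h^iKg_{k-i}[h]}{i!}-\mu_ig_{k-i}[h]\Big).$$
By induction, Hölder's inequality and (2.1), $g_k[h]$ is the diagonal of a bounded $k$-linear map from $L^{kq}$ to $L^q$, for each $1<q<\infty$. Likewise, the $k$th Taylor coefficients of $\mu$, $\log\mu$ and $\log\langle g,Kg\rangle$ are diagonals of bounded $k$-linear forms on $L^k$. All of them therefore extend to these spaces and are locally Lipschitz in $h$.

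At $h=f_0$, the recursion gives $g_1[f_0]=g_1$, $g_2[f_0]=g_2$, $\mu_1=0$ and $\mu_2=1/2$. The series of $\log\langle g,Kg\rangle$ has no linear term for any $h$, and at $h=f_0$ its quadratic coefficient is $\Gamma$.

For bounded $h$, (A.4) shows that $(\log\mu)^{(k)}(0)$ is the limit of $b^{-1}$ times the $k$th cumulant of $\sum_{i\le b}h(X_i)$. By (2.1) and Hölder's inequality, a joint cumulant of $k$ functions in $L^k$ decays geometrically in the largest gap between their time indices. The normalized cumulants are therefore $k$-linear forms on $L^k$ that are bounded uniformly in $b$. So the identification extends to $f_0$ by density. Thus $\kappa_3$ and $\kappa_4$ exist, and the cubic and quartic coefficients of $\log\mu$ at $f_0$ are $\kappa_3/6$ and $\kappa_4/24$.

*Truncation.* Now take $h=f_0\mathbf 1\{|f_0|\le M\}$ and $t=v/\sqrt b$. The conditional expectation in (A.1) is then $K_t^bu$, and $M|t|\le\epsilon\log b$.

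Let $G(v)$ and $Q(v)$ be the Taylor polynomials of degree $J$, in $v$, of
$$g(t)\qquad\text{and}\qquad b\log\mu(t)-\log\langle g(t),Kg(t)\rangle-v^2/2.$$
By Cauchy's estimates, both remainders are $O(b(\epsilon\log b)^{J+1})$. This is $O(b^{-26})$ for a large fixed $J$.

Since $M^r\ge b^3$, we have $\|h-f_0\|_k\le CMb^{-3/k}$ for $k\le4$. Hence
$$b^{1-k/2}\|h-f_0\|_k=O(\epsilon/b),\qquad k=1,2,3,4.$$
For the higher coefficients we use
$$b^{1-k/2}\|h\|_k^k\le C\epsilon^{k-4}/b\quad(k\ge5),\qquad b^{-k/2}\|h\|_{2k}^k\le C\epsilon^{k-2}/b\quad(k\ge3).$$
These bounds give (A.3) and
$$Q(v)=\frac{\kappa_3v^3}{6\sqrt b}+\frac1b\Big(\frac{\kappa_4}{24}v^4-\Gamma v^2\Big)+o(1/b).$$
Set $\Psi=\sum_{i\le J}Q^i/i!$. Then (A.2) holds, and $e^{Q(v)}=\Psi(v)+O(b^{-26})$ for $|v|\le\log b$ if $J$ is large. Substitution in (A.4) proves (A.1).

The last assertion follows from $E_\pi g(t)=1$ and $\|g_k[h]\|_q\le C_{k,q}M^k$. ∎

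**Proposition A.2.** *After adjoining independent auxiliary variables to $X_0,\dots,X_b$, there are a $\sigma$-field $\mathcal S\supset\sigma(X_0,X_b)$ and an event $B\in\mathcal S$ such that $P(B)\le Ce^{-cb}$ and, outside $B$,*
$$\int_{|\theta|>\log b}\big|E[e^{\mathrm i\theta Z_1'}\mid\mathcal S]\big|\,d\theta\le b^{-26}.$$

*Proof.* Let $U=Y_1+\dots+Y_m$. By (S), for a large constant $C_0$ the conditional measure
$$P\big(U\in dy,\ \max_{1\le i\le m}|Y_i|\le C_0\mid X_0,X_m\big)$$
has, with positive probability, a nonzero absolutely continuous part. Cap a jointly measurable density of this part at $C_0$. Retain the capped density only for those $(X_0,X_m)$ where its mass is at least $c_0$, choosing $c_0>0$ so that this has positive probability.

Using an auxiliary variable, *mark* the block when it is drawn from the retained component. Let $\eta$ be the indicator of the mark, so that $E\eta>0$. A marked block is unaffected by truncation once $M\ge C_0$. Given its endpoints and the mark, its sum has a density bounded by a constant $D$ and supported in $[-D,D]$.

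The characteristic function $\varphi$ of such a density satisfies
$$\int|\varphi|^2\le C,\qquad|\varphi(t)|\le e^{-c\min(t^2,1)}.\tag{A.5}$$
The first bound is Plancherel's identity. For the second, write $1-|\varphi(t)|=E[1-\cos(tU-\vartheta)]$, with $\vartheta=\arg\varphi(t)$. For small $c'$, the set of $y\in[-D,D]$ for which $ty-\vartheta$ lies within $c'\min(|t|,1)$ of $2\pi\mathbb Z$ has length at most $1/(2D)$. It therefore has probability at most $1/2$, and the bound follows.

Mark the $\lfloor b/m\rfloor$ consecutive blocks of the batch in this way, and let $N$ be the number of marks. Then
$$E2^{-N}=\langle1,V^{\lfloor b/m\rfloor}1\rangle,\qquad Vu(x)=E[2^{-\eta}u(X_m)\mid X_0=x].$$
We claim that $\|V\|<1$ on $L^2(\pi)$. For nonnegative unit vectors $u,u'$,
$$\langle u',Vu\rangle=\langle u',K^mu\rangle-\tfrac12E[u'(X_0)\,\eta\,u(X_m)].$$
If this tended to one along a sequence, the spectral gap would force $u,u'\to1$ in $L^2$. The subtracted term would then tend to $E\eta/2>0$, a contradiction. By Markov's inequality, $B=\{N<c_1b\}$ has exponentially small probability for small $c_1>0$.

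Let $\mathcal S$ be generated by the block endpoints, the marks, and the states after the last complete block. Given $\mathcal S$, the block sums are independent. Outside $B$, apply the first bound in (A.5) to two marked blocks and the second bound to the other marked blocks. The integral in the statement is then at most $C\sqrt b\,e^{-c(\log b)^2}$. ∎

Let $\mathcal H$ be the linear map on polynomials that sends $v^i$ to $H_i(w)$. In the unsigned cases, let it send the odd powers to zero instead.

**Proposition A.3.** *For real $u\in L^4(\pi)$, the signed measure $E[u(X_b);W_1\in dw\mid X_0=x]$ has a density $p^u(w\mid x)$, and*
$$\Big\|\sup_w\big|p^u(w\mid\cdot)-\phi(w)\,\mathcal H\big[\Psi\,KG\,\langle G,u\rangle\big](w)\big|\Big\|_2\le Cb^{-25}\|u\|_4.\tag{A.6}$$
*Each moment of $W_1$ is bounded in $b$, and $P(|W_1|>T)=O(b^{-12})$. There is a set $\mathcal X_b$ with $\Pi(\mathcal X_b^c)=O(b^{-18})$ such that $p(w\mid x)/\phi(w)\to1$ uniformly on $\mathcal X_b\times[-T,T]$. In particular,*
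$$E\int|p(w\mid X_0)-\phi(w)|\,dw\to0.\tag{A.7}$$

*Proof.* It suffices to treat the signed cases, since a random sign replaces each density by its even part.

The Fourier transform of $H_k\phi$ is $(\mathrm i\theta)^ke^{-\theta^2/2}$. We compare the transforms of the two terms in (A.6).

For $|\theta|\le\log b$, use (A.1) with $v=\mathrm i\theta$. Replacing $Z_1'$ by $\tilde Z_1$ adds an error whose $L^2$ norm is at most $2\|u\|_4P(B)^{1/4}$.

For $|\theta|>\log b$, condition on $\mathcal S$. Use Proposition A.2 outside $B$ and the normal characteristic function on $B$. The Gaussian factor makes the transform of the approximating term negligible in this range. Fourier inversion and Minkowski's inequality now give (A.6).

For real $|v|\le\log b$, (A.1) gives $Ee^{vZ_1'}\le Ce^{v^2/2}$. Taking $v=\pm1$ bounds the moments, and taking $v=\pm T$ bounds the tail. Both bounds survive the replacement by a normal variable on $B$.

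Finally, let $\mathcal X_b$ be the set where every nonconstant coefficient of $KG$ is at most $\sqrt\epsilon$ in absolute value, and where the supremum in (A.6) for $u=1$ is at most $b^{-16}$. Markov's inequality bounds $\Pi(\mathcal X_b^c)$. The uniform convergence holds because, on $[-T,T]$, $\phi\ge cb^{-25/2}$ and each $H_i$ is bounded by a power of $\log b$. ∎

The last proposition describes what the batch means reveal about the current state.

**Proposition A.4.** *Uniformly in $k\ge1$ and real $u\in L_0^4(\pi)$,*
$$\big\|E[u(X_{kb})\mid\mathcal F_k]-\delta\langle\ell(W_k),u\rangle\big\|_2\le o(\delta)\|u\|_2+O(b^{-3})\|u\|_4.$$

*Proof.* Since $u$ is centered, (A.2) and (A.3) give
$$\Psi\,KG\,\langle G,u\rangle=\frac{\langle g_1,u\rangle v}{\sqrt b}+\frac1b\Big\{\langle g_2,u\rangle v^2+\langle g_1,u\rangle\Big(Kg_1\,v^2+\frac{\kappa_3}6v^4\Big)\Big\}+o(1/b)\|u\|_2.$$
Applying $\mathcal H$ yields $F+o(\delta)\|u\|_2$, where
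$$F(x,w)=\delta\langle\ell(w),u\rangle+\iota\,\delta\,\langle g_1,u\rangle\,Kg_1(x)\,H_2(w).$$
Here $\iota=0$ in the signed cases and $\iota=1$ in the unsigned cases.

Now $E[u(X_b)\mid X_0=x,W_1=w]=p^u(w\mid x)/p(w\mid x)$. On $\mathcal X_b\times[-T,T]$, Proposition A.3 gives
$$\Big(\frac{p^u}p-F\Big)^2p\le C\Big(\frac{p^u}\phi-F\Big)^2\phi+o(1)F^2\phi.$$
By (A.6), the integral of the right side over this set is at most $o(\delta^2)\|u\|_2^2+O(b^{-36})\|u\|_4^2$.

The complement of this set has probability $O(b^{-12})$. Both the conditional expectation and $F(X_0,W_1)$ have $L^4$ norm at most $C\|u\|_4$, since $Kg_1\in L^6$ and $W_1$ has bounded moments. Hölder's inequality on the complement therefore gives
$$\big\|E[u(X_b)\mid X_0,W_1]-F(X_0,W_1)\big\|_2\le o(\delta)\|u\|_2+O(b^{-3})\|u\|_4.\tag{A.8}$$

By the Markov property,
$$E[u(X_{kb})\mid\mathcal F_k,X_{(k-1)b}]=E[u(X_{kb})\mid X_{(k-1)b},W_k].$$
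Shift (A.8) to batch $k$ and take conditional expectations given $\mathcal F_k$. This proves the proposition in the signed cases.

In the unsigned cases, put $\zeta=Kg_1(X_{(k-1)b})$. It remains to show that
$$\big\|H_2(W_k)\,E[\zeta\mid\mathcal F_k]\big\|_2\to0\quad\text{uniformly in }k.\tag{A.9}$$
Applying (A.8) to $u=Kg_1$ in batch $k-1$ shows that $\|E[\zeta\mid\mathcal F_{k-1}]\|_2\to0$. For $k=1$ this conditional expectation is zero.

Next, test $\zeta$ against any function of $(W_1,\dots,W_k)$ bounded by one, and replace $W_k$ by an independent normal variable. This gives
$$\|E[\zeta\mid\mathcal F_k]\|_1\le\|E[\zeta\mid\mathcal F_{k-1}]\|_1+E\Big[|Kg_1(X_0)|\int|p(w\mid X_0)-\phi(w)|\,dw\Big].$$
The right side tends to zero by (A.7). Since $\zeta$ is bounded in $L^6$, interpolation gives $\|E[\zeta\mid\mathcal F_k]\|_4\to0$. Hölder's inequality now yields (A.9). ∎
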